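# Two Out of Three: What Factor Orthogonality Buys in High-Dimensional Inference for Latent Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-response regression with a sparse singular value decomposition explains many responses by a few latent factors, and the right factor vectors record which responses each factor drives. The SOFARI-R method of Zheng, Zhou and Lv (2025) gives root-$n$ inference on these vectors under three requirements at once: nearly uncorrelated factors, very sparse left singular vectors, and very sparse right singular vectors. We show that the first requirement can replace either of the other two. Let $\rho$ bound the factor correlations, and let $s_u$ of $p$ covariates and $s_v$ of $q$ responses be active. For a Gaussian design with spherical noise and separated factor variances, the minimax error for an entry of a right factor vector has order
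$$n^{-1/2}+\operatorname{median}\Big\{\rho,\ \frac{s_u\log p}{n},\ \frac{s_v\log q}{n}\Big\}$$
whenever $s_v\log q\le c_0n$, $s_u\le p^\gamma$ and $s_v\le q^\gamma$ for some $\gamma<1/2$. Root-$n$ inference is therefore possible exactly when two of the three requirements hold. In particular, a new estimator is asymptotically normal with as many as $c_0n/\log q$ active responses, while at $n/\log q$ no estimator is consistent. We also find the rate for every degree of noise heterogeneity and variance separation, show that the scaling used in SOFARI-R is the only power scaling that obeys the median law, and determine the price of not knowing which two requirements hold.

*Running title*: Two out of three

## 1 Introduction

Multi-task learning with many features and many responses is often carried out through a regression whose coefficient matrix has a sparse singular value decomposition (SVD), as in the SOFAR method of Uematsu et al. (2019). Each SVD layer links a latent factor, built from a few covariates, to a group of responses. Zheng, Zhou, Fan and Lv (2023) developed inference for the left factor vectors and the singular values. Zheng, Zhou and Lv (2025), hereafter ZZL, treated the right factor vectors, which govern response selection. For fixed rank and bounded singular values, their theory requires factor correlations of order $o(n^{-1/2})$ together with $(s_u+s_v)^{3/2}\log(pq)=o(n^{1/2})$.

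In that work, orthogonality of the factors is a restriction imposed to control a bias term. But it is also information about the model, and this paper asks how much that information is worth. Write
$$\delta_u=\frac{s_u\log p}{n},\qquad \delta_v=\frac{s_v\log q}{n}.$$
Debiasing methods usually need both quantities to be $o(n^{-1/2})$. We prove that orthogonality can pay for either one of these conditions, but not for both. With spherical noise and separated factor variances, the minimax error is $n^{-1/2}$ plus the median of $\rho$, $\delta_u$ and $\delta_v$.

The reason is that a low-rank factorization of the coefficient matrix carries three small Gram matrices: one for the covariate weights, one for the response loadings, and the covariance matrix of the factors. The SVD basis diagonalizes the first two, which can be estimated with biases $\delta_u$ and $\delta_v$. It diagonalizes the third up to an error $\rho$. Any two of the matrices determine the basis, so the least reliable one can be discarded.

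Discarding the Gram matrix of the loadings has the most unexpected consequence. It gives normal confidence intervals of length $O(n^{-1/2})$ with $s_v$ of order $n/\log q$. In this range the loading vector as a whole cannot be estimated consistently, and the earlier results do not apply. ZZL need $s_v=o(n^{1/3})$. The debiased sparse principal component analysis (PCA) of Janková and van de Geer (2021) needs sparsity $o(\sqrt n/\log q)$. Koltchinskii, Löffler and Nickl (2020) need effective rank $o(n)$, which here means $q=o(n)$. Cui et al. (2026) identify a rotation from the zero pattern of the loadings under a minimum signal condition, which we do not impose. We also show that no procedure using the responses alone can have this property. Table 1 compares the conditions.

**Table 1.** Conditions for asymptotic normality, with fixed rank and bounded, separated singular values.

| Procedure | Factor correlation | Left sparsity | Right sparsity | Other features |
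|---|---|---|---|---|
| SOFARI-R | $o(n^{-1/2})$ | $s_u^{3/2}\log(pq)=o(\sqrt n)$ | $s_v^{3/2}\log(pq)=o(\sqrt n)$ | Fixed design |
| Covariate-side | $o(n^{-1/2})$ | $s_u\log p=o(\sqrt n)$ | $s_v\log q\le c_0n$ | Separated factor variances |
| Response-side | $o(n^{-1/2})$ | Unrestricted | $s_v\log q=o(\sqrt n)$ | Nearly spherical noise |
| Two-sided | Unrestricted | $s_u\log p=o(\sqrt n)$ | $s_v\log q=o(\sqrt n)$ | |

The last two rows are close to existing methods and serve to complete the minimax theory. To our knowledge the second row, the median law, and the results on scaling and adaptation are new. Trade-offs between assumptions are familiar in causal inference, as in the triple robustness of Tchetgen Tchetgen and Shpitser (2012) and the sparsity double robustness of Bradic, Wager and Zhu (2019). There one estimator works on a union of models. Here we prove that none can.

Several tools are borrowed. Identifying a basis by diagonalizing two matrices is classical in source separation (Tong et al., 1991), as is estimating loadings with instruments (Madansky, 1964). Our initial estimates follow Vu and Lei (2013) and Cai, Ma and Wu (2013). The Gram matrix estimates are matrix versions of those of Guo et al. (2019) and Cai and Guo (2020), and use the projection of Javanmard and Montanari (2014). The lower bounds combine the sparse mixtures used by Cai and Guo (2017) and by Collier, Comminges and Tsybakov (2017). The additional work is to hide signals on both sides at once while respecting the orthogonality constraint exactly.

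Section 2 constructs the estimators. Section 3 gives their limiting distributions and the minimax theory, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Inference for latent responses from two Gram matrices

### 2.1 Model and three Gram matrices

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, where
$$y=C^Tx+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\Sigma_e),\tag{1}$$
and $x$ and $\varepsilon$ are independent. Both covariance matrices are unknown. The matrix $C$ has known, fixed rank $r\ge2$ and SVD $C=LDR^T=\sum_kd_k\mathbf l_k\mathbf r_k^T$. Put
$$g_k=\mathbf l_k^T\Sigma\mathbf l_k,\qquad u_k=g_k^{-1/2}\mathbf l_k^Tx,\qquad v_k=g_k^{1/2}d_k\mathbf r_k,\qquad t_k=\|v_k\|^2=g_kd_k^2 .$$
Then $y=Vu+\varepsilon$ with $V=(v_1,\dots,v_r)$. We call $g_k$ the factor variances and $\Gamma=\operatorname{cov}(u)$ the factor correlation matrix. The target $v_k$, defined up to sign, is the right factor vector of ZZL with the population covariance in place of the sample covariance.

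**Proposition 1.** *Let $C=AB^T$, where $A$ and $B$ have $r$ columns, and put $G=A^T\Sigma A$, $S=A^TA$ and $T=B^TB$. There is an invertible $H=(h_1,\dots,h_r)$ with $V=BH$ and*
$$G=H\Gamma H^T,\qquad S=H\operatorname{diag}(1/g_k)H^T,\qquad T^{-1}=H\operatorname{diag}(1/t_k)H^T.\tag{2}$$
*Conversely, suppose (2) holds for an invertible $H$, a correlation matrix $\Gamma$, and positive $g_k,t_k$ with $t_k/g_k$ strictly decreasing. Then these are the quantities attached to the SVD of $AB^T$, and $V=BH$.*

Thus $S$ and $T$ determine the directions of the $h_k$. When $\Gamma=I$, so does $G$ together with either of them, provided the $g_k$ or the $t_k$, respectively, are distinct. In every case $G$ determines the lengths.

To use this, take an initial estimate $\tilde R$ of $R$ with orthonormal columns, and define
$$A=C\tilde R,\qquad B=R(\tilde R^TR)^{-1},\qquad z=\tilde R^Ty,\qquad \vartheta=\|(I-RR^T)\tilde R\|.\tag{3}$$
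If $\vartheta<1$, then $C=AB^T$, $\tilde R^TB=I$ and $H=\tilde R^TV$. Moreover
$$z=A^Tx+\eta,\qquad \eta=\tilde R^T\varepsilon,$$
is an exact linear model with the same active covariates as $C$. The error in $\tilde R$ changes the coordinate system but causes no misspecification, so $\tilde R$ need not be consistent.

### 2.2 Inference from the covariate side

Split the sample into five folds of size $m=\lfloor n/5\rfloor$, and let $\mathbb P_i$ denote the average over fold $i$. An *$s$-frame* is a matrix with $r$ orthonormal columns and at most $s$ nonzero rows. Write $\sigma_r$ for the $r$th largest singular value. Let $\lambda=c_\lambda(\log p/n)^{1/2}$, where $c_\lambda$ is a sufficiently large constant.

**Step 1.** Choose an $s_u$-frame $\check L$ and an $s_v$-frame $\check R$ that maximize $\sigma_r\{\check L^T\mathbb P_1(xy^T)\check R\}$. Keep the $s_v$ longest rows of $\mathbb P_2(yx^T)\check L$ and set the others to zero. Let $\tilde R$ be an orthonormal basis of the resulting column space.

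**Step 2.** On fold 3, regress each coordinate of $z$ on $x$ by the Lasso with penalty $\lambda$. Call the coefficient matrix $\tilde A$, and put $w=\tilde A^Tx$.

**Step 3.** Using $w$ as an instrument, set
$$\hat N=\mathbb P_4(yw^T),\qquad \hat B=\hat N(\tilde R^T\hat N)^{-1},\qquad \hat G=\mathbb P_4(wz^T+zw^T-ww^T).$$

**Step 4.** Put $\hat\Sigma=\mathbb P_5(xx^T)$. Let $\hat M$ minimize $\operatorname{tr}(M^T\hat\Sigma M)$ subject to $\|\hat\Sigma M-\tilde A\|_{\max}\le\lambda$. Set
$$\hat Z=\hat M^T\mathbb P_5\{x(z-w)^T\},\qquad \hat S=\tilde A^T\tilde A+\hat Z+\hat Z^T,\qquad \hat W=\hat M^T\hat\Sigma\hat M .$$

**Step 5.** Multiply the unit eigenvectors of $\hat G^{-1/2}\hat S\hat G^{-1/2}$ by $\hat G^{1/2}$. Call the results $\hat h_1,\dots,\hat h_r$, in order of decreasing length.

The *covariate-side estimator* is $\hat v_k^X=\hat B\hat h_k$. It does not estimate $T$.

### 2.3 Inference from the response side and from both sides

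In the coordinates (3) we have $T^{-1}=\tilde R^TRR^T\tilde R=I+O(\vartheta^2)$. The other two estimators therefore estimate $T$ by $I$.

The *two-sided estimator* $\hat v_k^{XY}=\hat B\hat h_k$ uses Steps 1–4 and
$$\hat h_k=(o_k^T\hat Go_k)^{1/2}o_k,\tag{4}$$
where $o_k$ is the unit eigenvector of $\hat S$ for its $k$th largest eigenvalue.

The *response-side estimator* $\hat v_k^Y=\hat B\hat h_k$ ignores $x$. Let $\tilde R$ maximize $\operatorname{tr}\{\tilde R^T\mathbb P_1(yy^T)\tilde R\}$ over $s_v$-frames. Put $w=z$ and
$$\hat\sigma^2=\frac{\mathbb P_4\|y-\tilde Rz\|^2}{q-r},\qquad \hat N=\mathbb P_4(yz^T)-\hat\sigma^2\tilde R,\qquad \hat G=\tilde R^T\hat N,\qquad \hat B=\hat N\hat G^{-1}.\tag{5}$$
Then apply (4) with $o_k$ the $k$th unit eigenvector of $\hat G$. Each of the three estimators is set to zero if one of its steps is undefined.

In all three cases $\hat h_k=\mathcal H_k(\hat G,\hat S)$ for an explicit map $\mathcal H_k$. Given a unit vector $a\in\mathbb R^q$, let the symmetric matrices $\hat D_G$ and $\hat D_S$ be the gradients of $a^T\hat B\mathcal H_k(\cdot,\cdot)$ at $(\hat G,\hat S)$. The variance estimate is
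$$\hat\nu^2=\mathbb P_4\hat\phi^2-(\mathbb P_4\hat\phi)^2+4\operatorname{tr}\big[\hat D_S\hat W\hat D_S\,\mathbb P_4\{(z-w)(z-w)^T\}\big],\tag{6}$$
where
$$\hat\phi=a^T(y-\hat Bz)\,w^T\hat G^{-1}\hat h_k+w^T\hat D_G(2z-w).$$
The trace term is absent for the response-side estimator.

## 3 Asymptotic properties

### 3.1 Technical conditions

Fix $\gamma\in(0,1/2)$ and a constant $K$ that is sufficiently large in terms of $r$ and $\gamma$. Let $\rho,\kappa,\omega\in[0,1]$, which may depend on $n$.

**Definition 1** (Minimax radius). For a scalar target $\chi$ defined up to sign and a model class $\Theta$, let $\mathcal R(\Theta,\chi)$ be the infimum of those $t$ for which some estimator $\hat\chi$ satisfies $\sup_\Theta P(\,|\hat\chi-|\chi||>t)\le0.05$.

**Condition 1.** The eigenvalues of $\Sigma$ and $\Sigma_e$ lie in $[1/K,K]$, and $d_1\le K$. With $d_{r+1}=t_{r+1}=0$, both $d_k-d_{k+1}$ and $t_k-t_{k+1}$ are at least $1/K$ for $1\le k\le r$.

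**Condition 2** (Sparsity). $L$ is an $s_u$-frame and $R$ is an $s_v$-frame.

**Condition 3** (Orthogonality). $\max_{j\ne k}|\Gamma_{jk}|\le\rho$.

**Condition 4** (Separation). $\min_{j\ne k}|g_j-g_k|\ge\kappa$.

**Condition 5** (Noise spread). $\lambda_{\max}(\Sigma_e)-\lambda_{\min}(\Sigma_e)\le K\omega$.

**Condition 6.** $2r+1\le s_u\le p^\gamma$ and $2r+1\le s_v\le q^\gamma$.

Let $\Theta=\Theta(s_u,s_v,\rho,\kappa,\omega)$ be the class of models (1) that satisfy Conditions 1–5. The gaps in Condition 1 correspond to Conditions 2 and 3 of ZZL when the singular values are of constant order. Conditions 3, 4 and 5 impose nothing when $\rho=1$, $\kappa=0$ and $\omega=1$, respectively. Condition 6 is the usual range for sparse mixture lower bounds, and Theorems 1 and 2 do not use it. No sparsity of $\Sigma^{-1}$ or $\Sigma_e$ is assumed.

Limits are taken as $\min(n,p,q)\to\infty$. All stochastic orders are uniform over $\Theta$ and over deterministic unit vectors $a$. Implied constants depend only on $K$, $r$, $\gamma$ and any other quantities declared fixed. Signs are matched so that $\hat h_k^Th_k\ge0$.

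### 3.2 Asymptotic theory of the three estimators

Define
$$b_X=\frac{n^{-1/2}+\rho+\delta_u}{\kappa},\qquad b_Y=n^{-1/2}+\rho+\omega+\delta_v,\qquad b_{XY}=n^{-1/2}+\delta_u+\delta_v,$$
with $b_X=\infty$ when $\kappa=0$.

**Theorem 1.** *There is a constant $c_0\in(0,1)$ such that the following holds under Conditions 1–5 when $\delta_v\le c_0$.*

*(a) If $\delta_u\le c_0$, then $a^T(\hat v_k^X-v_k)=O_p(b_X)$ and $a^T(\hat v_k^{XY}-v_k)=O_p(b_{XY})$.*

*(b) If $\omega\le c_0$, then $a^T(\hat v_k^Y-v_k)=O_p(b_Y)$, whatever the value of $s_u$.*

**Theorem 2.** *Assume Conditions 1–5 and $\delta_v\le c_0$. Then*
$$\sqrt m\,a^T(\hat v_k-v_k)/\hat\nu\ \to\ N(0,1)$$
*in distribution, and $\hat\nu\asymp1$ with probability tending to one, in each of the following cases:*

*(a) $\hat v_k=\hat v_k^X$, $\kappa>0$ is fixed, and $\rho+\delta_u=o(n^{-1/2})$;*

*(b) $\hat v_k=\hat v_k^Y$ and $\rho+\omega+\delta_v=o(n^{-1/2})$;*

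*(c) $\hat v_k=\hat v_k^{XY}$ and $\delta_u+\delta_v=o(n^{-1/2})$.*

In case (a), $\delta_v$ need not tend to zero. The noise covariance is unstructured, and only a projection of it of fixed dimension enters the variance.

### 3.3 Minimax theory

The next theorem shows that the best of the three estimators is always optimal. It also covers the rescaled targets $g_k^\alpha t_k^\beta v_k$. These include $\mathbf r_k$, with $(\alpha,\beta)=(0,-1/2)$, and $d_k\mathbf r_k$, with $(\alpha,\beta)=(-1/2,0)$. Write $v_{k,j}$ for the $j$th entry of $v_k$, and put
$$\psi_n=\min\{b_X,b_Y,b_{XY},1\},\qquad \bar\delta_u=\delta_u\wedge1.$$

**Theorem 3.** *Assume Condition 6 and $\delta_v\le c_0$. For every $k$ and $j$, and uniformly in $\rho,\kappa,\omega\in[0,1]$,*
$$\mathcal R(\Theta,v_{k,j})\asymp\psi_n .$$
*More generally, for fixed real $\alpha$ and $\beta$,*
$$\mathcal R(\Theta,g_k^\alpha t_k^\beta v_{k,j})\asymp\psi_n+\bar\delta_u\mathbf 1(\alpha\ne0)+\delta_v\mathbf 1(\beta\ne0).\tag{7}$$

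The smallest pairwise sum of three nonnegative numbers lies between their median and twice their median. Theorem 3 therefore gives the following four special cases.

**Table 2.** The order of $\mathcal R(\Theta,v_{k,j})$.

| | Spherical noise ($\omega=0$) | Arbitrary noise ($\omega=1$) |
|---|---|---|
| Fixed $\kappa>0$ | $n^{-1/2}+\operatorname{median}(\rho,\delta_u,\delta_v)$ | $n^{-1/2}+\bar\delta_u+\rho\wedge\delta_v$ |
| $\kappa=0$ | $n^{-1/2}+\delta_v+\rho\wedge\delta_u$ | $n^{-1/2}+\bar\delta_u+\delta_v$ |

In the upper left case, root-$n$ inference is possible if and only if at least two of $\rho$, $\delta_u$ and $\delta_v$ are $O(n^{-1/2})$. The other cases show that the side conditions are needed. Orthogonality replaces right sparsity through separated factor variances, and it replaces left sparsity through nearly spherical noise. With neither, it does not improve the rate.

By (7), a nonzero $\alpha$ restores the cost of left sparsity and a nonzero $\beta$ restores that of right sparsity. ZZL chose the scaling of $v_k$ to obtain a convenient manifold constraint. It is also the only member of this family for which the median law holds.

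The lower bound $\psi_n$ is proved by comparing $v_{k,j}=0$ with $|v_{k,j}|\gtrsim\psi_n$, so it also limits response selection. The sample-normalized target of ZZL is $v_k$ times a factor $1+O_p(n^{-1/2})$. Hence Theorem 1 and the rate $\psi_n$ hold for that target as well.

The condition $\delta_v\le c_0$ can be improved only in its constant.

**Theorem 4.** *Assume Condition 6 and $\delta_v\ge1$. Then $\mathcal R(\Theta,v_{k,j})\asymp1$, even if $\rho=\omega=0$, $\kappa=1$ and $s_u=2r+1$.*

So with orthogonal, separated factors and $\delta_u\le n^{-1/2}$, the radius jumps from order $n^{-1/2}$ to order one as $s_v$ grows by a constant factor. By Theorem 1(b), there is no such jump in $s_u$.

### 3.4 The price of adaptation

Can one procedure attain the root-$n$ rate whichever two requirements hold? Fix $\kappa>0$ and take $\omega=0$. Let $s_u^\circ\le s_u$ and $s_v^\circ\le s_v$ be sparsity levels with $s_u^\circ\log p\le\sqrt n$ and $s_v^\circ\log q\le\sqrt n$. Define
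$$\Theta_X=\Theta(s_u^\circ,s_v,0,\kappa,0),\quad \Theta_Y=\Theta(s_u,s_v^\circ,0,\kappa,0),\quad \Theta_{XY}=\Theta(s_u^\circ,s_v^\circ,1,\kappa,0).$$

**Theorem 5.** *Assume that both pairs of sparsity levels satisfy Condition 6, and that $\delta_u,\delta_v\in[n^{-1/2},c_0]$. Put $\mu_n=n^{-1/4}\delta_u^{1/2}$. For the target $v_{k,j}$, each of the three classes has radius of order $n^{-1/2}$, whereas*
$$\mathcal R(\Theta_X\cup\Theta_{XY})\asymp\delta_v,\qquad \mathcal R(\Theta_Y\cup\Theta_{XY})\asymp\mu_n,$$
$$\mathcal R(\Theta_X\cup\Theta_Y)\asymp\delta_v\wedge\mu_n,\qquad \mathcal R(\Theta_X\cup\Theta_Y\cup\Theta_{XY})\asymp\delta_v\vee\mu_n .$$

When $\delta_u$ and $\delta_v$ are both of larger order than $n^{-1/2}$, no two of the classes admit a common root-$n$ estimator. The two sides are also asymmetric. Unknown right sparsity costs the full $\delta_v$, while unknown left sparsity costs only the geometric mean of $n^{-1/2}$ and $\delta_u$. This is because a Lasso error of larger order than $n^{-1/4}$ shows up in the residual variance, the threshold found by Nickl and van de Geer (2013).

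## 4 Discussions

Factor orthogonality supplies a third equation for the latent basis. With spherical noise and separated factor variances, it is worth exactly one of the two strong sparsity conditions. The gain is largest when a few covariates drive very many responses.

Our results concern Gaussian designs, fixed rank and bounded singular values. They do not cover the diverging spectra that the weak orthogonality condition of ZZL allows. The minimax rate is not determined here for $c_0<\delta_v<1$ or outside Condition 6. Sample splitting loses a constant factor in variance, and we report no numerical study.

The initial searches over frames are combinatorial. In Step 1 the proofs use only that $\sigma_r(C^T\Sigma\check L)$ is bounded away from zero, so any orthonormal $\check L$ computed from fold 1 with this property may be substituted. Whether all the rates can be attained in polynomial time is open.

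---

# Supplementary Material

Here $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and "w.h.p." means with probability tending to one. We use four standard facts.

**(F1)** Consider $m$ independent copies of a centered Gaussian vector in $\mathbb R^s$ whose covariance has bounded norm. If $s+t\lesssim m$, the sample covariance has operator norm error $O(\{(s+t)/m\}^{1/2})$ with probability at least $1-2e^{-t}$ (Wainwright, 2019, Chapter 6).

**(F2)** Consider an $s$-sparse linear model with Gaussian design and noise as in Condition 1, and with $s\log p/n$ below a small constant. The Lasso with penalty $\lambda$ has an error vector $e$ with $\|e\|\lesssim\sqrt s\lambda$ and $\|e\|_1\le4\sqrt s\|e\|$ w.h.p. (Wainwright, 2019, Theorems 7.13 and 7.16).

**(F3)** Let $P$ and $P'$ be symmetric, and let the $k$th eigenvalue of $P$ be at distance at least $\delta$ from its other eigenvalues. Up to sign, the $k$th unit eigenvectors of $P$ and $P'$ differ by at most $2^{3/2}\|P-P'\|/\delta$ (Yu, Wang and Samworth, 2015).

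**(F4)** If $J$ is the overlap of two independent uniform $\ell$-subsets of a set of size $N$, then $Ee^{tJ}\le\exp\{\ell^2(e^t-1)/N\}$. This follows from the comparison with the binomial law in Hoeffding (1963, Theorem 4).

## A Proofs of Theorems 1–5 and Proposition 1

### A.1 Proof of Theorem 1

Use the coordinates (3). Put $\Delta=\tilde A-A$, $\Sigma_\eta=\tilde R^T\Sigma_e\tilde R$ and $\sigma^2=\lambda_{\min}(\Sigma_e)$. Let $\mathbb P_4^\circ$ denote the average over fold 4 minus its expectation given folds 1–3. The next three lemmas hold under the conditions of Theorem 1 and are proved in Section B.

**Lemma 1.** *W.h.p., $\vartheta^2\lesssim\delta_v$ for the matrix $\tilde R$ of Step 1, and $\vartheta^2\lesssim\delta_v+\omega^2$ for the response-side matrix $\tilde R$.*

For small $c_0$ we may therefore assume $\vartheta\le1/2$. The $r$ singular values of each of $A$, $B$, $H$, $G$ and $S$ are then of order one.

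**Lemma 2.** *(a) For Steps 1–4, w.h.p. $\|\Delta\|_F^2\lesssim\delta_u$, the eigenvalues of $\hat W$ are of order one, and*
$$\begin{aligned}
\hat N&=B(G+A^T\Sigma\Delta)+\mathbb P_4^\circ(yw^T),\\
\hat G&=G-\Delta^T\Sigma\Delta+\mathbb P_4^\circ(wz^T+zw^T-ww^T),\\
\hat S&=S+Z+Z^T+O(\delta_u^{1/2}\|\Delta\|_F),\qquad Z=\hat M^T\mathbb P_5(x\eta^T).
\end{aligned}$$
*(b) For either choice of $\tilde R$, $\hat\sigma^2=\sigma^2+O(\omega+\vartheta^2/q)+o_p(n^{-1/2})$. For the response-side estimator,*
$$\hat N=BG+\mathbb P_4^\circ(yz^T)+O(\omega+\delta_v)+o_p(n^{-1/2}).$$

**Lemma 3.** *Put $e_G=\|\hat G-G\|$ and $e_S=\|\hat S-S\|$. If $\vartheta$ and $e_G$ are below a small constant, then $\|\hat h_k-h_k\|$ is bounded by a constant times*
$$(\rho+e_G+e_S)/\kappa,\qquad \rho+\vartheta^2+e_G,\qquad \vartheta^2+e_G+e_S$$
*for the covariate-side, response-side and two-sided estimators, respectively.*

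We have
$$a^T(\hat v_k-v_k)=a^T(\hat B-B)\hat h_k+a^TB(\hat h_k-h_k),\tag{A.1}$$
where $\hat B-B=(I-B\tilde R^T)\hat N(\tilde R^T\hat N)^{-1}$. Since $(I-B\tilde R^T)B=0$, Lemma 2 gives
$$a^T(\hat B-B)=\big[\mathbb P_4^\circ\{a^T(y-Bz)w^T\}+\xi_n\big](\tilde R^T\hat N)^{-1}.\tag{A.2}$$
Here $\xi_n=0$ for Steps 1–4, and $\xi_n=O(\omega+\delta_v)+o_p(n^{-1/2})$ for the response-side estimator. For small $c_0$, the matrix $\tilde R^T\hat N$ is w.h.p. within a small constant of $G$, so its inverse is bounded.

The centered averages in (A.2) and in $\hat G$ have fixed dimension, and their summands have bounded variance. They are therefore $O_p(n^{-1/2})$. Given folds 1–3 and the covariates of fold 5, $Z$ is centered Gaussian with covariance $\Sigma_\eta\otimes\hat W/m$, so $Z=O_p(n^{-1/2})$ as well.

It follows that $e_G+e_S=O_p(n^{-1/2}+\delta_u)$ for Steps 1–4, and $e_G=O_p(n^{-1/2}+\omega+\delta_v)$ for the response-side estimator. Substituting Lemma 3 and (A.2) into (A.1) proves the theorem. ∎

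### A.2 Proof of Theorem 2

**(1) Linearization.** In each case the eigenvalues that define $\mathcal H_k$ are separated by a constant at $(G,S)$, and so are the lengths $\|h_i\|$; see Section B.3. Hence $\mathcal H_k$ has bounded first and second derivatives on a ball of constant radius around $(G,S)$. Lemma 3 with $e_G=e_S=0$ gives $\mathcal H_k(G,S)=h_k+o(n^{-1/2})$.

Put $b=B^Ta$, and let $D_G$ and $D_S$ be the gradients of $b^T\mathcal H_k$ at $(G,S)$. In all three cases $\tilde R^T\hat N=G+o_p(1)$. Then (A.1), (A.2) and Lemma 2 yield
$$a^T(\hat v_k-v_k)=\mathbb P_4^\circ(\phi_1+\phi_2)+2\operatorname{tr}(D_SZ)+o_p(n^{-1/2}),$$
where
$$\phi_1=a^T(y-Bz)\,w^TG^{-1}h_k,\qquad \phi_2=w^TD_G(2z-w).$$
In case (b) we have $D_S=0$, and terms containing $D_S$ are omitted.

Condition on folds 1–3 and the covariates of fold 5. The two leading terms are then independent. The first averages independent variables with bounded third moments, and the second is exactly Gaussian. So the characteristic function of $\sqrt m$ times their sum differs by $o(1)$ from that of $N(0,\nu^2)$, where
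$$\nu^2=\operatorname{var}(\phi_1+\phi_2)+4\operatorname{tr}(D_S\hat WD_S\Sigma_\eta)\lesssim1.$$

**(2) The lower bound on $\nu$.** Let $a_\perp=(I-\tilde R\tilde R^T)a$. Since $\tilde R^T(y-Bz)=0$, we may replace $a$ by $a_\perp$ in $\phi_1$. Given $(x,z)$, the variance of $a_\perp^Ty$ is at least $\|a_\perp\|^2/K$, and $\phi_2$ is constant. Also $\operatorname{cov}(w)\succeq cI$. Hence
$$\nu\gtrsim\|a_\perp\|,\qquad \operatorname{var}(\phi_1)\lesssim\|a_\perp\|^2 .$$

Next, $\operatorname{var}(\phi_2)\gtrsim\|D_G\|^2$. In cases (a) and (c) this follows by conditioning on $x$. In case (b), $\phi_2=z^TD_Gz$ and $\operatorname{cov}(z)\succeq I/K$. The triangle inequality for standard deviations, together with the bound on $\hat W$, now gives
$$\nu\gtrsim\|a_\perp\|+\|D_G\|+\|D_S\|.\tag{A.3}$$

All three maps satisfy $\mathcal H_k(PGP^T,PSP^T)=P\mathcal H_k(G,S)$ when $P$ is near $I$ and is a multiple of an orthogonal matrix. Put $h=\mathcal H_k(G,S)$ and
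$$E=\{(b^Th)I+bh^T-hb^T\}/\|h\|^2,$$
so that $Eh=b$ and $\|E\|\lesssim\|b\|$. Take $P=e^{sE}$ and differentiate at $s=0$ to obtain
$$\|b\|^2=2\operatorname{tr}(D_GEG)+2\operatorname{tr}(D_SES).$$
Thus $\|D_G\|+\|D_S\|\gtrsim\|b\|$. Finally, $b=\tilde R^Ta+B^Ta_\perp$, so $\|b\|+\|a_\perp\|\gtrsim1$. By (A.3), $\nu\gtrsim1$.

**(3) Variance estimation.** Both $\hat\phi$ and $\phi_1+\phi_2$ are quadratic forms in the Gaussian vector $(a^Ty,z,w)$, which has fixed dimension and bounded covariance. Their coefficients differ by $o_p(1)$. In cases (a) and (c), $\mathbb P_4\{(z-w)(z-w)^T\}=\Sigma_\eta+o_p(1)$. Hence (6) satisfies $\hat\nu^2-\nu^2=o_p(1)$, and Slutsky's lemma finishes the proof. ∎

### A.3 Proof of Theorem 3

**(1) Upper bounds.** First let $\alpha=0$, and use the estimator with the smallest of the three bounds. If its side condition in Theorem 1 fails, or if $\psi_n=1$, then $\psi_n\ge c_0$ and the zero estimator suffices. If $\beta\neq0$, estimate $t_k$ by $\|\hat h_k\|^2$. Since $\|h_k\|^2=t_k+O(\vartheta^2)$, this adds $O_p(\psi_n+\delta_v)$ to the error.

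Now let $\alpha\ne0$. We may assume $\delta_u\le c_0$. Use the better of the covariate-side and two-sided estimators. Its error is $O_p(\psi_n+\delta_u)$, because $b_{XY}\le b_Y+\delta_u$. By (2), $g_k=h_k^TS^{-1}h_k$, so $\hat h_k^T\hat S^{-1}\hat h_k$ estimates $g_k$ at the same rate. Truncating the estimates of $g_k$ and $t_k$ to their known ranges makes the power functions Lipschitz. This gives the upper bound in (7).

**(2) A family of mixtures.** For the lower bounds we use Le Cam's argument. Suppose that two priors on $\Theta$ give mixtures at total variation distance at most $1/2$, and that $|\chi|$ is constant under each. Then $\mathcal R(\Theta,\chi)$ is at least half the difference between the two constants.

Start from a centered Gaussian vector $(x_0,y_0,x_1,y_1)$. The *visible* parts $x_0$ and $y_0$ have dimension at most $r+1$, and the *hidden* parts $x_1$ and $y_1$ have dimension $r$.

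Among the covariates other than $x_0$, fix $r$ disjoint blocks of size $\lfloor(p-r-1)/r\rfloor$. In each block draw a uniform subset of size $m_u=\lfloor(s_u-r-1)/r\rfloor$. Let $U_x$ have the normalized indicators of these subsets as its columns. Construct $U_y$ independently in the same way from $(q,s_v)$. Set
$$x=\big(x_0,\ U_xx_1+(I-U_xU_x^T)\zeta\big),\qquad y=\big(y_0,\ U_yy_1+(I-U_yU_y^T)\zeta'\big),\tag{A.4}$$
where $\zeta$ and $\zeta'$ are independent standard Gaussian vectors.

Let $\bar P$ be the law of $n$ such observations, averaged over $(U_x,U_y)$. Put $\Omega=\operatorname{cov}\{(x_0,y_0)\}$. Let $Q_\Omega$ be the law of $n$ observations whose visible part is $N(0,\Omega)$ and whose other coordinates are independent standard normal.

**Lemma 4.** *Let $I+F$ be the covariance of $(\Omega^{-1/2}(x_0,y_0),x_1,y_1)$. Let $F_x$ and $F_y$ be the rows of $F$ that belong to $x_1$ and $y_1$. Put $c_1=(1/2-\gamma)/(6r)$. If*
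$$\|F\|\le1/2,\qquad \|F_x\|_F^2\le c_1\delta_u,\qquad \|F_y\|_F^2\le c_1\delta_v,$$
*then $\operatorname{TV}(\bar P,Q_\Omega)\to0$.*

Pinsker's inequality also gives, for well-conditioned $\Omega$ and $\Omega'$,
$$\operatorname{TV}(Q_\Omega,Q_{\Omega'})\lesssim\sqrt n\,\|\Omega-\Omega'\|.\tag{A.5}$$

Let $t_*=t_*(r,\gamma)$ be a small constant, to be fixed in Section A.4. Our base point is
$$g_i^0=1+2\kappa i,\qquad t_i^0=t_*(r+1-i),\qquad S_0=\operatorname{diag}(1/g_i^0),\qquad T_0=\operatorname{diag}(t_i^0).$$
For large $K$, it satisfies the bounds in Condition 1 with room to spare, uniformly in $\kappa$.

For $S'$ and $S$ near $S_0$, small $\tau>0$, and $r\times r$ matrices $B_0$ and $B_1$, define a mixture $\mathcal M(S',S,\tau,B_0,B_1)$ as follows. Take a matrix $\Phi$ with $\|\Phi-(1-\tau^2)I\|\le\tau^2/2$, and put
$$\Upsilon=(I-\Phi\Phi^T)^{1/2},\qquad \Lambda=\Upsilon^{-1}\{\Phi S'^{1/2}-(S-\Upsilon^2)^{1/2}\}.$$
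The eigenvalues of $\Upsilon$ are of order $\tau$. With independent $x_0\sim N(0,S'^{-1})$ and $\zeta_0\sim N(0,I_r)$, set
$$x_1=\zeta_0+\Lambda x_0,\qquad f=\Phi S'^{1/2}x_0+\Upsilon\zeta_0=(S-\Upsilon^2)^{1/2}x_0+\Upsilon x_1,$$
$$y_0=B_0f+\varepsilon_0,\qquad y_1=B_1f+\varepsilon_1 .$$
Unless stated otherwise, $\Phi=(1-\tau^2)I$ and the noise is standard Gaussian. We also allow $\tau=0$ with $S=S'$, in which case $\Upsilon=\Lambda=0$.

Given $(U_x,U_y)$, the embedding (A.4) is a model of the form (1). It has $C=AB^T$ with
$$A=\begin{pmatrix}(S-\Upsilon^2)^{1/2}\\U_x\Upsilon\end{pmatrix},\qquad B=\begin{pmatrix}B_0\\U_yB_1\end{pmatrix}.$$
Its Gram matrices are $G=I$, $S$ and $T=B_0^TB_0+B_1^TB_1$, and they do not depend on $(U_x,U_y)$. By Proposition 1, the first $r$ rows of $V$ equal $B_0H$. Condition 2 holds. In addition, $L$ is an $r$-frame if $\tau=0$, and $R$ is an $r$-frame if $B_1=0$.

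The blocks of $\Omega$ are
$$\operatorname{cov}(x_0)=S'^{-1},\quad \operatorname{cov}(y_0,x_0)=B_0\Phi S'^{-1/2},\quad \operatorname{cov}(y_0)=B_0B_0^T+\operatorname{cov}(\varepsilon_0).\tag{A.6}$$
They involve neither $S$ nor $B_1$. Every term in $F_x$ contains a factor $\Lambda$ or $\Upsilon$, and every term in $F_y$ contains a factor $B_1$. So, when the right-hand sides below are at most one,
$$\|F_x\|_F\lesssim\tau+\|S-S'\|/\tau,\qquad \|F_y\|_F\lesssim\|B_1\|,\tag{A.7}$$
and $F_x=0$ if $\tau=0$. Note also that $\|F\|\le2(\|F_x\|_F+\|F_y\|_F)$.

**Lemma 5.** *For a sufficiently small constant $c_2$, suppose that*
$$\|S-S_0\|\le c_2(\bar\delta_u+n^{-1/2}),\qquad \|T-T_0\|\le c_2\delta_v .$$
*Then there are two mixtures of the above form, with Gram matrices $(I,S_0,T_0)$ and $(I,S,T)$, that share the diagonal matrix $B_0=(T_0-c_2\delta_vI)^{1/2}$ and are eventually within total variation distance $1/2$.*

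**(3) Three changes of basis.** The class $\Theta$ is invariant under permutations of the responses, so we may choose the coordinate $j$. Take $j\le r$ with $j\ne k$. Let $H^{-1}$ be the identity outside the plane spanned by $(e_k,e_j)$, and on that plane let
$$H^{-1}=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\theta&\cos\theta\end{pmatrix}.$$
Then $\Gamma=H^{-1}H^{-T}$ is a correlation matrix with $H\Gamma H^T=I$, and
$$\Gamma_{jk}=\sin(\varphi-\theta),\qquad H_{jk}=\frac{\sin\theta}{\cos(\varphi-\theta)}.$$

For given $g$ and $t$, define $S$ and $T$ by (2). If Lemma 5 applies, then $v_{k,j}=0$ under its first mixture and $v_{k,j}=(B_0)_{jj}H_{jk}\asymp\theta$ under its second. We use three choices. In each, $c$ is small relative to $c_2$, and a ratio with denominator $\kappa=0$ is read as $\infty$.

*(a) Keep $\Gamma=I$.* Take $\varphi=\theta$, $g=g^0$ and $t=t^0$. Since $H$ is orthogonal and $S_0=I+O(\kappa)$, we have $\|S-S_0\|\lesssim\kappa\theta$ and $\|T-T_0\|\lesssim\theta$. This allows
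$$\theta=c\min\{\delta_v,(\bar\delta_u+n^{-1/2})/\kappa\}.$$

*(b) Keep $S=S_0$.* Take $\tan\varphi=(g_j^0/g_k^0)\tan\theta$ and $t=t^0$. Then $H^{-1}S_0H^{-T}$ is diagonal, and we define $1/g_i$ to be its entries. We obtain $g_i=g_i^0+O(\kappa\theta^2)$, so Condition 4 holds. Also $|\Gamma_{jk}|\lesssim\kappa\theta$ and $\|T-T_0\|\lesssim\theta$. This allows
$$\theta=c\min\{\delta_v,\rho/\kappa\}.$$

*(c) Keep $T=T_0$.* Take $\tan\varphi=(t_j^0/t_k^0)\tan\theta$ and $g=g^0$. Then $H^{-1}T_0^{-1}H^{-T}$ is diagonal, and we define $1/t_i$ to be its entries. We obtain $t_i=t_i^0+O(\theta^2)$, $|\Gamma_{jk}|\lesssim\theta$ and $\|S-S_0\|\lesssim\theta$. This allows
$$\theta=c\min\{\rho,\bar\delta_u\}.$$

**(4) Two rotations of the responses.** Let $B_0=T_0^{1/2}$ and $B_0'=P_\theta B_0$, where $P_\theta$ rotates the $(e_k,e_j)$ plane by the angle $\theta$.

*(d) Noise spread.* Take $\tau^2=c_2\bar\delta_u$ and $\theta=c\min\{\omega,\bar\delta_u\}$. Compare $\mathcal M(S_0,S_0,\tau,B_0,0)$ with the version of $\mathcal M(S_0,S_0,\tau,B_0',0)$ in which
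$$\Phi=(1-\tau^2)B_0'^{-1}B_0,\qquad \operatorname{cov}(\varepsilon_0)=I+B_0B_0^T-B_0'B_0'^T .$$
For small $c$, this $\Phi$ is admissible and Condition 5 holds. By (A.6) the two mixtures have the same $\Omega$. By (A.7) and Lemma 4 their distance tends to zero.

*(e) Sampling error.* Take $\theta=cn^{-1/2}$, and compare $\mathcal M(S_0,S_0,0,B_0,0)$ with $\mathcal M(S_0,S_0,0,B_0',0)$. By (A.5) their distance is at most $1/2$.

In both comparisons $H=I$ and $\Gamma=I$, while $|v_{k,j}|$ changes from $0$ to $(t_k^0)^{1/2}\sin\theta$.

**(5) Conclusion.** Each of (a)–(e) compares a zero value of $v_{k,j}$ with a value of order $\theta$, so the factor $g_k^\alpha t_k^\beta\asymp1$ does not matter. Together they give a lower bound of order
$$n^{-1/2}+\bar\delta_u\wedge(\rho+\omega)+\delta_v\wedge b_X .$$
If $b_X\le\delta_v$, this is at least $b_X$. Otherwise it is at least $\min\{b_Y,b_{XY},1\}$. In both cases it is at least $\psi_n$.

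For the remaining terms in (7), use the coordinate $j=k$. Apply Lemma 5 with $H=I$, first to $\{(1-c\bar\delta_u)S_0,T_0\}$ and then to $\{S_0,(1+c\delta_v)T_0\}$. In each comparison $v_{k,k}=(B_0)_{kk}$ is the same under the two mixtures. The first comparison changes $g_k$ by order $\bar\delta_u$ and leaves $t_k$ fixed. The second changes $t_k$ by order $\delta_v$ and leaves $g_k$ fixed. This proves (7). ∎

**Remark.** With the default noise, the law of the responses under $\mathcal M$ depends only on $(B_0,B_1)$. For procedures that ignore $x$, choice (a) can therefore be used with $\tau=0$ and $\theta=c\delta_v$. Such procedures have error of order at least $\delta_v$, even when $\rho=\omega=0$ and $L$ is an $r$-frame.

### A.4 Proof of Theorem 4

The upper bound is trivial. For the lower bound, let $i\in\{k-1,k+1\}$ be a layer adjacent to $k$, and take
$$x_0\sim N\{0,\operatorname{diag}(g_1^0,\dots,g_r^0,g_i^0)\}.$$
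Let $x_1$ be standard Gaussian and independent of everything else.

In the first model, $L=(e_1,\dots,e_r)$. In the second, replace $\mathbf l_k$ by $(e_k+e_i)/\sqrt2$ and $\mathbf l_i$ by $e_{r+1}$. In both models $\Gamma=I$, and the factor variances are nondecreasing with gaps at least $\kappa$.

Both models have the single visible response
$$y_0=t_*^{1/2}\,\frac{x_{0,k}+x_{0,i}}{(g_k^0+g_i^0)^{1/2}}+\varepsilon_0 .$$
In each model this equals $b^Tu+\varepsilon_0$ for a vector $b$ with $\|b\|^2=t_*$. Set $y_1=(T_0-bb^T)^{1/2}u+\varepsilon_1$, which is well defined because $T_0\succeq t_*I$. After the embedding (A.4) we have $V^TV=T_0$, so both priors are supported on $\Theta$.

The two mixtures share $\Omega$. They have $F_x=0$ and $\|F\|_F\le c(r)t_*^{1/2}$. Choose $t_*$ so small that $c(r)^2t_*\le\min(c_1,1/4)$. Since $\delta_v\ge1$, Lemma 4 shows that the distance between the mixtures tends to zero.

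Finally, $v_{k,1}=b_k$ equals $\{t_*g_k^0/(g_k^0+g_i^0)\}^{1/2}$ in the first model and $t_*^{1/2}$ in the second. These values differ by a constant. ∎

### A.5 Proof of Theorem 5

The rates for the single classes follow from Theorem 3.

**(1) Upper bounds.** By Theorem 1, the rate $\delta_v$ is attained by $\hat v_k^{XY}$ on $\Theta_X\cup\Theta_{XY}$ and by $\hat v_k^Y$ on $\Theta_X\cup\Theta_Y$.

For a union that contains $\Theta_Y$, run Steps 1–4 with the largest sparsity levels in that union. Compute $\hat\sigma^2$ as in (5) from this $\tilde R$, and put
$$\hat E=\mathbb P_4\|z-w\|^2-r\hat\sigma^2 .$$
Here $\omega=0$, and Condition 6 gives $\vartheta^2/q\lesssim1/n$. By Lemma 2(b),
$$\hat E=\operatorname{tr}(\Delta^T\Sigma\Delta)+O_p(n^{-1/2}).$$
If $\hat E>c_3n^{-1/2}$, report $\hat v_k^Y$ computed with sparsity $s_v^\circ$. Otherwise report $\hat v_k^X$ when the union is $\Theta_X\cup\Theta_Y$, and $\hat v_k^{XY}$ for the other two unions.

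The penalty $\lambda$ does not depend on the sparsity. Outside $\Theta_Y$, (F2) therefore gives $\|\Delta\|_F^2\lesssim n^{-1/2}$ w.h.p. For a large constant $c_3$, the first branch is then eventually taken with probability at most $0.01$. Inside $\Theta_Y$, that branch has error $O_p(n^{-1/2})$.

On the second branch, $\|\Delta\|_F^2=O_p(n^{-1/2})$ in every class. Lemma 2(a) then gives $e_G+e_S=O_p(\mu_n)$. By Lemma 3 and (A.1), the error is $O_p(\mu_n)$ for $\hat v_k^X$ and $O_p(\mu_n+\vartheta^2)$ for $\hat v_k^{XY}$. By Lemma 1, $\vartheta^2\lesssim n^{-1/2}$ for $\Theta_Y\cup\Theta_{XY}$ and $\vartheta^2\lesssim\delta_v$ for the triple union. This proves all the upper bounds.

**(2) Lower bounds.** We reuse choices (a)–(c) of Section A.3. Multiplying $t$ by $1\pm c'\theta$, for a large constant $c'$, lets us arrange $T\succeq T_0$ or $T\preceq T_0$. This keeps $\|T-T_0\|\lesssim\theta$ and does not change $H$, $\Gamma$ or $g$.

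Suppose that $\|S-S_0\|\le c_2\mu_n$ and $0\preceq T-T_0\preceq c_2\delta_vI$. With $\tau^2=c_2n^{-1/2}$, compare
$$\mathcal M(S,S_0,\tau,T_0^{1/2},0)\qquad\text{and}\qquad \mathcal M\{S,S,0,T_0^{1/2},(T-T_0)^{1/2}\}.$$
Since $\tau+c_2\mu_n/\tau\le2(c_2\delta_u)^{1/2}$, (A.7) shows that Lemma 4 applies to both. Their matrices $\Omega$ differ by $O(\tau^2)$. By (A.5), their distance is eventually at most $1/2$.

The first prior is supported on $\Theta_Y$ and has $v_{k,j}=0$. With choice (c) and $\theta=c\mu_n$, the second is supported on $\Theta_{XY}$. With choice (a), $T\succeq T_0$ and $\theta=c(\mu_n\wedge\delta_v)$, it is supported on $\Theta_X$. In either case it has $v_{k,j}\asymp\theta$. This gives the bounds for $\Theta_Y\cup\Theta_{XY}$ and $\Theta_X\cup\Theta_Y$.

For $\Theta_X\cup\Theta_{XY}$, use choice (b) with $T\preceq T_0$ and $\theta=c\delta_v$. Let $B_0$ be a triangular factor with $B_0^TB_0=T$ whose $j$th row is a multiple of $e_j^T$. Compare
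$$\mathcal M\{S_0,S_0,0,B_0,(T_0-T)^{1/2}\}\qquad\text{and}\qquad\mathcal M(S_0,S_0,0,B_0,0).$$
They share $\Omega$, and Lemma 4 applies. The first is supported on $\Theta_X$ and has $v_{k,j}=0$. The second lies in $\Theta_{XY}$ and has $|v_{k,j}|\asymp\theta$.

The bound for the triple union follows by inclusion. ∎

### A.6 Proof of Proposition 1

The matrices $B$ and $V$ have the same column space, so $V=BH$ for an invertible $H$. Since $C=L\operatorname{diag}(g_k^{-1/2})V^T$, we obtain $A=L\operatorname{diag}(g_k^{-1/2})H^T$. The identities (2) now follow from $L^TL=I$, $V^TV=\operatorname{diag}(t_k)$ and the definition of $\Gamma$.

Conversely, put $L=AH^{-T}\operatorname{diag}(g_k^{1/2})$ and $R=BH\operatorname{diag}(t_k^{-1/2})$. By (2), both have orthonormal columns, and
$$AB^T=L\operatorname{diag}\{(t_k/g_k)^{1/2}\}R^T,\qquad L^T\Sigma L=\operatorname{diag}(g_k^{1/2})\,\Gamma\operatorname{diag}(g_k^{1/2}).$$
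The singular values are distinct, so this SVD is unique up to signs. ∎

## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

By (F1) and a union bound over supports, w.h.p.
$$\|L'^T\{\mathbb P_1(xy^T)-\Sigma C\}R'\|\lesssim(\delta_u+\delta_v)^{1/2}$$
for all $s_u$-frames $L'$ and $s_v$-frames $R'$. Also $\sigma_r(L^T\Sigma CR)=\sigma_r(L^T\Sigma LD)\ge K^{-2}$. For small $c_0$, the matrix $N_0=C^T\Sigma\check L$ therefore satisfies
$$\sigma_r(N_0)\ge\sigma_r(\check L^T\Sigma C\check R)\ge K^{-2}/2 .$$
It has the same column space as $R$ and at most $s_v$ nonzero rows.

Put $\bar N=\mathbb P_2(yx^T)\check L$, and let $\tilde N$ be its thresholded version. By (F1), $\|\bar N-N_0\|_{\max}\lesssim(\log q/n)^{1/2}$ w.h.p. Let $J$ be the union of the row supports of $\tilde N$ and $N_0$. Then $\tilde N$ is a best approximation of $\bar N_J$ with $s_v$ nonzero rows, so
$$\|\tilde N-N_0\|_F\le2\|(\bar N-N_0)_J\|_F\lesssim\delta_v^{1/2}.$$
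Hence $\vartheta\le\|\tilde N-N_0\|/\sigma_r(\tilde N)\lesssim\delta_v^{1/2}$.

For the response-side estimate, put $\Pi=\tilde R\tilde R^T-RR^T$. This matrix has trace zero, rank at most $2r$ and norm $\vartheta$, and it is supported on at most $2s_v$ coordinates. By the optimality of $\tilde R$ and (F1), w.h.p.
$$K^{-3}\vartheta^2\le-\operatorname{tr}(C^T\Sigma C\,\Pi)\le\operatorname{tr}\big[\{\mathbb P_1(yy^T)-C^T\Sigma C-\sigma^2I\}\Pi\big]\lesssim(\delta_v^{1/2}+\omega)\vartheta .$$
This gives the second claim. ∎

### B.2 Proof of Lemma 2

(a) Given folds 1 and 2, each column of $A$ is $s_u$-sparse. By (F2), w.h.p. $\|\Delta\|_F^2\lesssim\delta_u$ and $\|\Delta\|_1\lesssim s_u^{1/2}\|\Delta\|_F$. The formulas for $\hat N$ and $\hat G$ follow by taking conditional expectations and using $y=BA^Tx+\varepsilon$.

By (F1) and a union bound, $M=\Sigma^{-1}\tilde A$ is feasible in Step 4 w.h.p. when $c_\lambda$ is large. Its objective value is bounded w.h.p., so $\operatorname{tr}(\hat W)\lesssim1$. Feasibility of $\hat M$ gives
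$$A^T\hat\Sigma\hat M=A^T\tilde A+O(\lambda\|A\|_1)=S+O(\delta_u^{1/2}).$$
Thus, for every unit vector $b$,
$$1\lesssim\|A^T\hat\Sigma\hat Mb\|\le\|A^T\hat\Sigma A\|^{1/2}(b^T\hat Wb)^{1/2}.$$
Since $\|A^T\hat\Sigma A\|\lesssim1$ w.h.p., the eigenvalues of $\hat W$ are bounded away from zero.

Finally,
$$\hat Z=Z-\hat M^T\hat\Sigma\Delta=Z-\tilde A^T\Delta+O(\lambda\|\Delta\|_1),$$
while $S=\tilde A^T\tilde A-\tilde A^T\Delta-\Delta^T\tilde A+\Delta^T\Delta$. Therefore
$$\hat S-S=Z+Z^T-\Delta^T\Delta+O(\lambda\|\Delta\|_1),$$
and the last two terms are $O(\delta_u^{1/2}\|\Delta\|_F)$.

(b) Given $\tilde R$, the mean of $\hat\sigma^2$ is
$$(q-r)^{-1}\operatorname{tr}\{(I-\tilde R\tilde R^T)(C^T\Sigma C+\Sigma_e)\}=\sigma^2+O(\omega+\vartheta^2/q).$$
Its variance is $O\{1/(nq)\}=o(1/n)$. The expansion of $\hat N$ then follows from $E(yz^T\mid\tilde R)=BG+\Sigma_e\tilde R$ and Lemma 1. ∎

### B.3 Proof of Lemma 3

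Write $\tilde R^TR=O_*+O(\vartheta^2)$, where $O_*$ is the orthogonal polar factor. Then
$$H=O_*\operatorname{diag}(t_i^{1/2})+O(\vartheta^2).$$
In particular $\|h_i\|^2=t_i+O(\vartheta^2)$, so these lengths decrease with gaps of constant order.

For the covariate-side estimator, put $G_0=HH^T$ and $P=G_0^{-1/2}H$. The matrix $P$ is orthogonal, and (2) gives the exact identity
$$G_0^{-1/2}SG_0^{-1/2}=P\operatorname{diag}(1/g_i)P^T .$$
The eigenvalue gaps are at least $\kappa/K^2$. Moreover $\|\hat G-G_0\|\lesssim\rho+e_G$, and both matrices have eigenvalues of order one. Square roots and inverses are Lipschitz on such matrices.

By (F3), the vectors in Step 5 are therefore within $O\{(\rho+e_G+e_S)/\kappa\}$ of $h_1,\dots,h_r$, up to order and sign. If this bound is below a small constant, sorting by length recovers the order. Otherwise the claim is trivial, because $\hat h_k$ and $h_k$ are bounded.

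For the other two estimators, (2) gives
$$S=O_*D^2O_*^T+O(\vartheta^2),\qquad G=O_*\operatorname{diag}(t_i)O_*^T+O(\rho+\vartheta^2),$$
and $(O_*^TGO_*)_{kk}=t_k+O(\vartheta^2)$. By (F3) and Condition 1, $\|o_k-O_*e_k\|$ is $O(\vartheta^2+e_S)$ for the two-sided estimator and $O(\rho+\vartheta^2+e_G)$ for the response-side estimator. Substituting into (4) gives the stated bounds. ∎

### B.4 Proof of Lemma 4

Whiten the visible coordinates. Under $Q_\Omega$ an observation is then standard Gaussian. Under a component of $\bar P$ it has covariance $I+\mathcal UF\mathcal U^T$, where $\mathcal U=\operatorname{diag}(I,U_x,U_y)$.

Let $E$ and $E'$ be symmetric with norm at most $1/2$. A Gaussian integral shows that the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$.

Let $\mathcal U'$ be an independent copy of $\mathcal U$. Because the blocks are disjoint, $\mathcal O=\mathcal U^T\mathcal U'$ is diagonal. Its entries $o_i$ lie in $[0,1]$, and those at the hidden indices are independent normalized overlaps. Put $\tilde F=\mathcal O^{1/2}F\mathcal O^{1/2}$. Then $\|\tilde F\|\le1/2$ and
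$$1+\chi^2(\bar P,Q_\Omega)=E\det(I-\tilde F^2)^{-n/2}\le E\exp(n\|\tilde F\|_F^2).$$
The visible block of $F$ is zero, so
$$\|\tilde F\|_F^2=\sum_{i,l}F_{il}^2o_io_l\le2c_1\delta_u\sum_{i\in x_1}o_i+2c_1\delta_v\sum_{i\in y_1}o_i .$$

Since $s_u\le3rm_u$, we have $2c_1n\delta_u/m_u\le(1/2-\gamma)\log p$. By (F4) and Condition 6, each index $i$ of $x_1$ satisfies
$$E\exp(2c_1n\delta_uo_i)\le\exp\{O(p^{2\gamma-1}p^{1/2-\gamma})\}\to1 .$$
The same bound holds for $y_1$ with $q$ in place of $p$. Thus $\chi^2(\bar P,Q_\Omega)\to0$, which implies the claim. ∎

### B.5 Proof of Lemma 5

Put $\tau^2=c_2\bar\delta_u$. Choose $S'$ on the segment from $S_0$ to $S$ so that $\|S'-S_0\|\le c_2n^{-1/2}$ and $\|S-S'\|\le\tau^2$. Take the mixtures
$$\mathcal M\{S_0,S_0,\tau,B_0,(T_0-B_0^2)^{1/2}\}\qquad\text{and}\qquad\mathcal M\{S',S,\tau,B_0,(T-B_0^2)^{1/2}\}.$$
Both square roots exist and have norm at most $(2c_2\delta_v)^{1/2}$. The Gram matrices are as required.

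By (A.7), $\|F_x\|_F^2\lesssim c_2\bar\delta_u$ and $\|F_y\|_F^2\lesssim c_2\delta_v$, so Lemma 4 applies to both mixtures when $c_2$ is small. By (A.6), their matrices $\Omega$ differ by $O(c_2n^{-1/2})$. By (A.5), the distance between the mixtures is $O(c_2)+o(1)$, which is eventually at most $1/2$. ∎
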